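# Worst-case coverage and critical values of Shapley value confidence intervals for variance explained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fryer, Strümke and Nguyen gave delta-method confidence intervals for the Shapley decomposition of the coefficient of determination. We determine how poorly these intervals can cover, and how much their critical value must be raised to restore coverage. The data are elliptical, with a density and finite fourth moments. The sample size tends to infinity first, and the number of covariates $d$ afterwards. At any fixed nominal level, the worst limiting coverage is $d^{-(1/8+o(1))d^2}$. At any fixed target level, the smallest valid critical value is asymptotic to $\sqrt{d\log^3 d/480}$. For a covariate that is uncorrelated with all the other covariates, it is asymptotic to $\sqrt{\log^3 d/60}$, and so is still unbounded. The failures occur at fixed nonsingular covariance matrices where the Shapley value is zero, and along nearby sequences. The matching guarantees hold uniformly on compact sets of nonsingular covariance matrices. The main tool is a dimension-free inequality for the residuals of randomly chosen regression submodels.

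## 1 Introduction

Consider the linear regression of a response $Y$ on covariates $X_1,\dots,X_d$, from $n$ independent copies of $Z=(Y,X_1,\dots,X_d)^\top$. Index the covariance matrix $\Sigma$ of $Z$ by $0,\dots,d$. Write $\rho_S^2$ for the population coefficient of determination of the covariates in $S$, and $\Sigma_{jk\cdot S}$ for a partial covariance. The Shapley value of the first covariate (Lindeman et al., 1980; Lipovetsky and Conklin, 2001) is

$$
v_1(\Sigma)=\sum_{S\subseteq\{2,\dots,d\}}\omega(S)\left[\rho^2_{S\cup\{1\}}-\rho^2_S\right]
=\sum_{S}\omega(S)\frac{\Sigma_{01\cdot S}^2}{\Sigma_{00}\,\Sigma_{11\cdot S}},
\tag{1}
$$

where $\omega(S)=|S|!\,(d-|S|-1)!/d!$. Its estimator $V_1$ is (1) evaluated at the sample covariance matrix.

We assume throughout that $Z=\mathbb EZ+\Sigma^{1/2}W$. Here $W$ is spherically distributed, with a density, identity covariance and finite kurtosis $\kappa=\mathbb E\|W\|^4/[(d+1)(d+3)]$. One such law is fixed for each $d$; the normal law is allowed.

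Fryer et al. (2020) obtained the delta-method variance of $\sqrt n(V_1-v_1)$. It can be written as

$$
\operatorname{avar}=2\kappa\operatorname{tr}\left[(\Sigma\,\nabla v_1(\Sigma))^2\right].
\tag{2}
$$

Indeed, $\operatorname{var}(W^\top EW)=2\kappa\operatorname{tr}E^2$ for symmetric traceless $E$, and $\Sigma^{1/2}\nabla v_1\Sigma^{1/2}$ is traceless by scale invariance. They substitute the sample covariance matrix and Mardia's estimator $\hat\kappa$, and report

$$
I_n(z)=[V_1-z\hat s_n,\;V_1+z\hat s_n],\qquad \hat s_n^2=\widehat{\operatorname{avar}}/n,
$$

with $z$ a normal quantile. In their simulations, which have $d=3$, the nominal 95% interval has coverage above $0.85$ for $n\ge10$. When all correlations vanish, its coverage is close to one.

We ask whether such a guarantee holds for general designs, and which $z$ would provide one. For a class $\mathcal M$ of positive definite matrices, define

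$$
\operatorname{covr}(z,\mathcal M)=\inf_{\mathcal K\subseteq\mathcal M\text{ compact}}\ \liminf_{n\to\infty}\ \inf_{\Sigma\in\mathcal K}\Pr\nolimits_\Sigma\left(v_1\in I_n(z)\right),
$$

$$
z^*(\alpha,\mathcal M)=\inf\{z:\operatorname{covr}(z,\mathcal M)\ge1-\alpha\}.
$$

Let $\mathcal M_d$ contain all positive definite matrices of order $d+1$. Let $\mathcal M_d^0$ contain those under which $X_1$ is uncorrelated with $X_2,\dots,X_d$. For fixed $z>0$ and $\alpha\in(0,1)$, we prove that, as $d\to\infty$,

$$
\operatorname{covr}(z,\mathcal M_d)=d^{-(1/8+o(1))d^2},\qquad
z^*(\alpha,\mathcal M_d)\sim\sqrt{\frac{d\log^3d}{480}},\qquad
z^*(\alpha,\mathcal M^0_d)\sim\sqrt{\frac{\log^3d}{60}}.
$$

It is well known that estimators of variable importance degenerate at zero. See Williamson and Feng (2020), Verdinelli and Wasserman (2023) and Morzywolek et al. (2025). Gnasso (2026) notes the degeneracy for a related Shapley parameter, and finds by simulation that the Wald test nevertheless holds its size.

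The form of the limit law at a singular point is also known (Gaffke et al., 1999; Dufour et al., 2013; Drton and Xiao, 2016). For a quadratic singularity in $k$ parameters, the limit of the squared Wald statistic is stochastically at most $\chi^2_k/4$. With $k=d(d+1)/2$ correlations, this gives a sufficient critical value of order $d$ at each fixed $\Sigma$. That theory does not say which quadratic forms a Shapley value can produce, and this is what decides the problem. Our question is similar in spirit to the search for worst-case post-selection constants by Berk et al. (2013), where the answer has order $\sqrt d$.

Section 2 derives the limit laws and the residual inequality, and proves the coverage guarantees. Section 3 constructs designs that match them. Section 4 treats a simple example with moderate $d$, and Section 5 discusses the scope of the results.

## 2 Main results

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert–Schmidt norms, and $\|\cdot\|_{\rm op}$ for the operator norm. A dot denotes a derivative, and logarithms are natural.

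### 2.1 The zeros of a Shapley value

Represent the variables by linearly independent vectors $y,x_1,\dots,x_d$ with Gram matrix $\Sigma$, such as the columns of $\Sigma^{1/2}$. In this section we rescale $Y$ so that $\|y\|=1$. For $S\subseteq\{2,\dots,d\}$, let $w_S$ be the residual of $y$ after projection on $\operatorname{span}\{x_i:i\in S\}$. Let $u_S$ be the corresponding residual of $x_1$, scaled to unit length.

Following Owen (1972), we generate $S$ with law $\omega$ by drawing $t$ uniformly from $(0,1)$ and including each index independently with probability $t$. The number of indices selected from any group of size $m$ is then uniform on $\{0,\dots,m\}$. Define

$$
K=\mathbb E_S\left[w_Sw_S^\top\right],\qquad \tau=\operatorname{tr}K=\mathbb E_S\left[1-\rho_S^2\right]\le1 .
$$

**Lemma 1.** *Let $F(E)=v_1(\Sigma^{1/2}(I+E)\Sigma^{1/2})$, for symmetric $E$ near zero.*

*(a) If $v_1(\Sigma)>0$, then $\nabla F(0)\neq0$.*

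*(b) If $v_1(\Sigma)=0$, then $\nabla F(0)=0$, and there is a subspace $U$ such that $u_S\in U$ and $w_S\in U^\perp$ for all $S$. Its dimension is at most $d$, and is one if $\Sigma\in\mathcal M_d^0$. Under an isometric embedding of $U\otimes U^\perp$ in the symmetric traceless matrices, the Hessian of $F$ at zero is*

$$
A=\mathbb E_S\left[u_Su_S^\top\otimes w_Sw_S^\top\right],
\tag{3}
$$

*extended by zero. It has trace $\tau$, rank at most $(d+1)^2/4$, and largest eigenvalue $\lambda_1\ge1/d$.*

*Proof.* By (1),
$$\frac{\partial v_1}{\partial\Sigma_{11}}=-\sum_S\omega(S)\frac{\Sigma_{01\cdot S}^2}{\Sigma_{00}\Sigma_{11\cdot S}^2},$$
which gives (a).

For (b), every $\Sigma_{01\cdot S}$ vanishes. Join two variables when their covariance is nonzero. Suppose that $0,i_1,\dots,i_l,1$ were a shortest path from $0$ to $1$. The submatrix with rows $0,i_1,\dots,i_l$ and columns $i_1,\dots,i_l,1$ would be triangular with nonzero diagonal. Its determinant is $\pm\Sigma_{01\cdot S}\det\Sigma_{SS}$ for $S=\{i_1,\dots,i_l\}$, a contradiction. We may therefore take $U$ to be the span of the connected component of $x_1$.

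Partial covariances given $S$ are unchanged if $y$ and $x_1$ are replaced by their residuals. Under the inner product $I+E$, these residuals have inner products $O(\|E\|)$ with each $x_i$, $i\in S$. Hence
$$F(E)=\mathbb E_S\left[(u_S^\top Ew_S)^2\right]+O(\|E\|^3).$$
The isometry $u\otimes w\mapsto(uw^\top+wu^\top)/\sqrt2$ gives (3). The bound on $\lambda_1$ comes from the term $S=\emptyset$, whose weight is $1/d$. ∎

### 2.2 The studentized statistic

Let $T_n=(V_1-v_1)/\hat s_n$. For large $n$ this is defined almost surely, by Lemma 1(a). Let $G$ be a standard normal element of the space of symmetric traceless matrices. For $b$ in that space, put

$$
T(A,b)=\frac{2\langle b,G\rangle+\langle G,AG\rangle}{2H},\qquad H=\|b+AG\|.
$$

The first part of the next lemma is the usual second-order delta method.

**Lemma 2.** *Let $\Sigma_n\to\Sigma\in\mathcal M_d$. Every subsequence has a further subsequence along which $T_n$ converges in law. The limit is standard normal, or else $v_1(\Sigma)=0$ and the limit is $T(A,b)$ for some $b$. If $v_1(\Sigma)=0$ and $\Sigma_n-\Sigma=o(n^{-1/2})$, the limit is $T(A,0)$.*

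*Moreover, uniformly in $d$, in $b$ and in $A$ of the form (3),*

$$
T(A,b)=\frac{\tau}{2H}+O_P(1),\qquad \frac{\lambda_1}{H}=O_P(1).
\tag{4}
$$

*Proof.* Let $M_n$ be the sample covariance matrix of the $W_i$. Put $\epsilon_n=\sqrt{2\kappa/n}$ and $G_n=(M_n-I)/\epsilon_n$. Then $G_n=O_P(1)$, and its traceless part converges in law to $G$. The estimator $\hat\kappa$ is affine invariant, so it depends only on the $W_i$, and it is consistent.

Define $F_n$ from $\Sigma_n$ as in Lemma 1. These functions converge to $F$ near zero, with all derivatives. Let $A$ be the Hessian of $F$ at zero, and let $b_n=\nabla F_n(0)/\epsilon_n$, which is traceless. By (2),
$$\hat s_n=\sqrt{2\hat\kappa/n}\,\big\|M_n^{1/2}\,\nabla F_n(M_n-I)\,M_n^{1/2}\big\|.$$
Taylor's theorem now gives

$$
V_1-v_1=\epsilon_n^2\left\{\langle b_n,G_n\rangle+\tfrac12\langle G_n,AG_n\rangle+o_P(1)\right\},
$$

$$
\hat s_n=(1+o_P(1))\,\epsilon_n^2\,\|b_n+AG_n+o_P(1)\|.
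$$

If $\|b_n\|\to\infty$, the ratio is asymptotically standard normal. By Lemma 1(a), this happens whenever $v_1(\Sigma)>0$. Otherwise, pass to a subsequence with $b_n\to b$. If $v_1(\Sigma)=0$ and $\Sigma_n-\Sigma=o(n^{-1/2})$, then $b_n\to0$.

For (4), let $s^2=\mathbb EH^2=\|b\|^2+\|A\|^2$. The numerator of $T(A,b)$ has mean $\tau$ and variance at most $4s^2$. Also $\lambda_1\le s$, so it suffices to show that $s/H=O_P(1)$. Let $0<\eta<1/2$. If $\lambda_1\ge\sqrt\eta\,s$, the leading coordinate alone gives $\Pr(H\le\eta s)\le\sqrt\eta$. Otherwise $\operatorname{var}(H^2)\le4\lambda_1^2s^2\le4\eta s^4$, and Chebyshev's inequality gives $\Pr(H\le\eta s)\le16\eta$. ∎

### 2.3 The residuals of the response

By (4), the statistic is large when the trace of $A$ is spread over many small eigenvalues. The next lemma limits this spreading for $K$.

**Lemma 3.** *For each $\varepsilon>0$ there is a constant $C$ with the following property. For every $d$, every $\Sigma\in\mathcal M_d$ and every $L\ge C$, there is a matrix $B\succeq0$, supported on the range of $K$, such that*

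$$
\|B\|^2\le(1+\varepsilon)\frac{L^3}{15},\qquad \|B\|_{\rm op}\le CL,\qquad \tau\le\operatorname{tr}(BK)+CLe^{-L}.
$$

*Proof.* Use the log-odds $r=\log(t/(1-t))$, so that $dt=e^r\psi(r)\,dr$ with $\psi(r)=(1+e^r)^{-2}$. Define the smooth functions

$$
\sigma(r)=\mathbb E\left[\|w_S\|^2\mid t\right],\qquad f(r)=e^r\sigma(r),\qquad h(r)=e^{r/2}\,\mathbb E[w_S\mid t],
$$

and put $\Gamma(r,r')=\langle h(r),h(r')\rangle$. Note that $\sigma$ is nonincreasing and $0\le f(r)\le e^r$.

*Step 1: nested submodels.* Let $r'=r+\delta$ with $\delta>0$. Couple the corresponding random sets so that $S\subseteq S'$, independently across indices. Since the projections are nested, $\langle w_S,w_{S'}\rangle=\|w_{S'}\|^2$.

The standardized indicators of $i\in S$ and $i\in S'$ have correlation $e^{-\delta/2}$. Expand $w_S$ and $w_{S'}$ in the orthonormal bases formed by products of these indicators. Call the coefficients $\hat w_I$ and $\hat w'_I$. Then

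$$
\sigma(r')=\sum_I e^{-\delta|I|/2}\langle\hat w_I,\hat w_I'\rangle
\le\langle\hat w_\emptyset,\hat w'_\emptyset\rangle+e^{-\delta/2}\Big(\sum_{I\ne\emptyset}\|\hat w_I\|^2\sum_{I\ne\emptyset}\|\hat w'_I\|^2\Big)^{1/2}.
$$

This is the tensorization of maximal correlation (Witsenhausen, 1975). Multiplying by $e^{r'}$ gives

$$
f(r')\le e^{\delta/2}\Gamma(r,r')+\sqrt{\left(f(r)-\|h(r)\|^2\right)\left(f(r')-\|h(r')\|^2\right)}.
$$

Bound the geometric mean by the arithmetic mean to obtain

$$
2e^{\delta/2}\Gamma(r,r')\ge f(r')-f(r)+\|h(r)\|^2+\|h(r')\|^2 .
\tag{5}
$$

The terms of first order as $\delta\to0$ show that $\|h\|^2\ge\dot f$. Substituting this back into (5) yields

$$
\Gamma(r,r+\delta)\ge\tfrac12e^{-\delta/2}\dot f_\delta(r),\qquad
f_\delta(r):=f(r)+f(r+\delta)+\int_0^\delta f(r+s)\,ds .
\tag{6}
$$

*Step 2: integration by parts.* Fix $D>0$, put $c=(2+D)e^{2D}$, and let $L>3D$. Define $\ell(r)=c-2D-r$ on $[-L,-2D]$. For $0<\delta<D$,

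$$
\begin{aligned}
\int_{-L}^{-2D}\ell\,\dot f_\delta
&=c\,f_\delta(-2D)+\int_{-L}^{-2D}f_\delta-\ell(-L)f_\delta(-L)\\
&\ge(2+\delta)\Big[\sigma(-2D)+\int_{D-L}^{-2D}f-(L+c)e^{D-L}\Big].
\end{aligned}
$$

Since $\sigma$ is nonincreasing, $\tau\le\sigma(-2D)+\int_{-\infty}^{-2D}f$. The bracket is therefore at least
$$\tau_L:=\tau-(L+c+1)e^{D-L}.$$
With $\phi(\delta)=(1+\delta/2)e^{-\delta/2}$, inequality (6) gives

$$
\int_{-L}^{-2D}\ell(r)\,\Gamma(r,r+\delta)\,dr\ge\phi(\delta)\,\tau_L .
\tag{7}
$$

*Step 3: duality.* Put $J=2\int_0^D\phi^2$. Define a symmetric kernel by

$$
\Phi(r,r+\delta)=\Phi(r+\delta,r)=\frac{\ell(r)\phi(\delta)}{J\sqrt{\psi(r)\psi(r+\delta)}},\qquad -L\le r\le-2D,\quad0<\delta<D,
$$

and by zero elsewhere. Direct integration and Schur's test give

$$
\|\Phi\|^2\le\frac{(L+c)^3}{3J\psi(-D)^2},\qquad \|\Phi\|_{\rm op}\le\frac{2D(L+c)}{J\psi(-D)}.
$$

As $D\to\infty$, we have $J\to5$ and $\psi(-D)\to1$. Choose $D$ and then $C$ large, so that $\Phi$ obeys the two norm bounds of the lemma and $\tau-\tau_L\le CLe^{-L}$.

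By Jensen's inequality, $K\succeq K_0:=\int hh^\top\psi\,dr$. The nonzero eigenvalues $\lambda^0_1\ge\lambda^0_2\ge\cdots$ of $K_0$ are those of the kernel $\sqrt{\psi(r)\psi(r')}\,\Gamma(r,r')$. Let $\varphi_i$ be the corresponding orthonormal eigenfunctions. Multiply (7) by $2\phi(\delta)/J$ and integrate over $\delta$ to get

$$
\sum_i\lambda_i^0\langle\varphi_i,\Phi\varphi_i\rangle\ge\tau_L.
$$

Let $B$ have eigenvalue $\max\{0,\langle\varphi_i,\Phi\varphi_i\rangle\}$ on the $i$th eigenvector of $K$ for $i\le\operatorname{rank}K_0$, and zero on the rest. Its two norms are at most those of $\Phi$. The $i$th eigenvalue of $K$ is at least $\lambda_i^0$, so $\operatorname{tr}(BK)\ge\tau_L$. ∎

### 2.4 The confidence intervals

**Theorem 1.** *Under the sampling assumptions of Section 1, for each fixed $z>0$,*
$$\operatorname{covr}(z,\mathcal M_d)=d^{-(1/8+o(1))d^2}\qquad(d\to\infty).$$

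**Theorem 2.** *Under the same assumptions, for each fixed $\alpha\in(0,1)$,*
$$
z^*(\alpha,\mathcal M_d)\sim\sqrt{\frac{d\log^3d}{480}},\qquad z^*(\alpha,\mathcal M_d^0)\sim\sqrt{\frac{\log^3d}{60}}\qquad(d\to\infty).
$$

*Both theorems also hold if the compact sets in the definition of $\operatorname{covr}$ are restricted to single matrices.*

We prove the guarantees here, uniformly on compact sets. Section 3 supplies single matrices that match them. By compactness, Lemma 2 and the portmanteau theorem, it suffices to bound $\Pr(|T(A,b)|<z)$ from below, uniformly in $A$ and $b$. The standard normal limit trivially satisfies the required bounds. We use coordinates in which $A$ is diagonal, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

*Proof of the lower bound in Theorem 1.* Let $R$ be the rank of $A$, and put $a=z/5$. Write $b=(b_1,b')$ and $G=(G_1,G')$, where we may assume $b_1\ge0$. Consider the event

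$$
a\le G_1\le2a,\qquad|\langle b',G'\rangle|\le a\|b'\|,\qquad|G_i|\le a/\sqrt d\quad(2\le i\le R).
$$

Šidák's (1967) inequality states that $\Pr(\bigcap_i\{|N_i|\le c_i\})\ge\prod_i\Pr(|N_i|\le c_i)$ for centred jointly normal $N_i$. So the event has probability at least $c_z^2(c_z/\sqrt d)^{R-1}$, for some $c_z\in(0,1)$. As $R\le(d+1)^2/4$, this is at least $d^{-(1/8+o(1))d^2}$.

Since $\tau\le d\lambda_1$, on this event we have $\sum_{i\ge2}\lambda_iG_i^2\le a^2\lambda_1$ and $\sum_{i\ge2}\lambda_i^2G_i^2\le a^2\lambda_1^2$. Also $H\ge b_1+a\lambda_1$, and hence $\|b'\|\le H+a\lambda_1\le2H$. The numerator of $T(A,b)$ is thus at most
$$4ab_1+5a^2\lambda_1+2a\|b'\|\le9aH$$
in absolute value. Therefore $|T(A,b)|<z$. ∎

*Proof of the upper bounds in Theorem 2.* Let $q=d$ for $\mathcal M_d$, and $q=1$ for $\mathcal M_d^0$. Put $L=\log(d/\sqrt q)$. In both cases the claimed critical value is $\zeta=\sqrt{qL^3/60}$.

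Fix $\varepsilon>0$ and take $B$ from Lemma 3. Let $\gamma_i$ be the diagonal entries of $I_U\otimes B$ in our coordinates. Since $\dim U\le q$,

$$
0\le\gamma_i\le CL,\qquad\sum_i\gamma_i^2\le4(1+\varepsilon)\zeta^2,\qquad P:=\sum_i\gamma_i\lambda_i=\operatorname{tr}(BK).
$$

Moreover $e^{-L}=\sqrt q/d\le\sqrt q\,\lambda_1$, so $\tau\le P+CL\sqrt q\,\lambda_1$. By (4),

$$
|T(A,b)|\le\frac{P}{2H}+o_P(\zeta).
$$

If $P\le L^{5/4}\lambda_1$, then (4) shows that the first term is also $o_P(\zeta)$. Otherwise $\max_i\gamma_i\lambda_i\le CL^{-1/4}P$, while $\max_i\gamma_i^2=o(\zeta^2)$. Chebyshev's inequality then gives

$$
\sum_i\gamma_i\lambda_iG_i^2=(1+o_P(1))P,\qquad\sum_i\gamma_i^2G_i^2\le(4+4\varepsilon+o_P(1))\zeta^2 .
$$

By Cauchy–Schwarz, the first sum is at most $\|AG\|$ times the square root of the second. Hence $P/(2\|AG\|)\le(\sqrt{1+\varepsilon}+o_P(1))\zeta$.

Finally, $H$ is stochastically larger than $\|AG\|$, by comparing their independent coordinates. All the estimates are uniform, so $\Pr(|T(A,b)|<(1+\varepsilon)\zeta)\to1$ uniformly in $A$ and $b$. ∎

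The growth of the critical value is caused by a bias of order $1/n$. A correction like that of the adjusted $R^2$ removes it.

**Corollary 1.** *Let $\hat\tau=\sum_S\omega(S)(1-R_S^2)$, where $R_S^2$ is the sample version of $\rho_S^2$. For each $\alpha\in(0,1)$ there is a finite $z_\alpha$, independent of $d$, such that $V_1-\hat\kappa\hat\tau/n\pm z_\alpha\hat s_n$ has limiting coverage at least $1-\alpha$, uniformly on compact subsets of $\mathcal M_d$.*

*Proof.* In the proof of Lemma 2, the correction equals $\epsilon_n^2(\tau/2+o_P(1))$. The possible limits become the standard normal law and $T(A,b)-\tau/(2H)$. These are uniformly tight by (4). ∎

## 3 Extremal designs

Every design below has $v_1=0$, so that $T_n$ converges in law to $T(A,0)$. This variable is unchanged when $A$ is rescaled, and we no longer require $\|y\|=1$. It is also almost surely continuous at each nonzero $A$. We may therefore compute with a limit of nonsingular designs and then, for each $d$, fix a design sufficiently close to that limit.

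The designs use the centred coordinate vectors $c_1,\dots,c_m\in\mathbb R^m$, with $\langle c_i,c_j\rangle=\mathbf 1\{i=j\}-1/m$. They span a space $\mathcal C_m$ of dimension $m-1$, with orthogonal projector $\Pi_m$. Let $\bar c$ be the mean of $k\ge1$ of them. We use three elementary facts.

- $\|\bar c\|^2=1/k-1/m$.
- Among combinations of these $k$ vectors with coefficient sum $a$, the shortest is $a\bar c$.
- Over all subsets of size $k$, the average of $\bar c$ is zero, and that of $\bar c\bar c^\top$ is $\|\bar c\|^2\Pi_m/(m-1)$.

### 3.1 Design A: a score and its items

Let $e_0,e_*$ be orthonormal and orthogonal to $\mathcal C_m$, where $m\ge2$. Take $m$ covariates $\theta e_0+c_i$, called items, and let $x_1=\theta e_0+\eta e_*$, with $\theta,\eta>0$. Thus $X_1$ is a noisy average of the items. A covariate nearly collinear with the sum of the others also drives the lower bound of Berk et al. (2013). The response and all further covariates are taken orthogonal to this block.

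**Lemma 4.** *Let $k$ be the number of items in $S$. As $\theta\to\infty$ and $\eta\to0$,*

$$
A\to\frac{\Pi_m}{m-1}\otimes K'+A',\qquad K'=\mathbb E_S\left[\mathbf 1\{0<k<m\}\,w_Sw_S^\top\right]\preceq K,
$$

*where $A'\succeq0$ and $\operatorname{tr}A'\le2\|y\|^2/(m+1)$.*

*Proof.* For $k\ge1$, the residual of $x_1$ is

$$
\eta e_*+\frac{\theta\|\bar c\|^2e_0-\theta^2\bar c}{\theta^2+\|\bar c\|^2}.
\tag{8}
$$

So $u_S\to-\bar c/\|\bar c\|$ for $0<k<m$. The vector $w_S$ does not depend on the items selected, and averaging over them gives the first term. For $k=0$ and $k=m$, the limits of $u_S$ are $e_0$ and $e_*$. Each of these cases has probability $1/(m+1)$. ∎

### 3.2 Design B: two groups of items

*Proof of the upper bound in Theorem 1.* Use Design A with $m=\lfloor(d-1)/2\rfloor$, and put $m'=d-1-m$. In an orthogonal space, take a copy of $\mathcal C_{m'}$ and two further orthonormal vectors $\xi,\xi'$. Let $y=\xi+\xi'$, and let the remaining covariates be $\xi+\sqrt{m'}\,c_i$ for $i\le m'$.

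If $S$ contains $k'$ of these, the component of $w_S$ in $\mathcal C_{m'}$ has squared length $(k'/m')(1-k'/m')$. The mean of this quantity tends to $1/6$. By symmetry and Lemma 4, the limiting $A$ satisfies

$$
A\succeq\frac{1/6+o(1)}{R}\,\Pi_m\otimes\Pi_{m'},\qquad\|A\|_{\rm op}=O(1/d),
$$

where $R=(m-1)(m'-1)\sim d^2/4$.

Since $\|AG\|^2\le\|A\|_{\rm op}\langle G,AG\rangle$, the event $T(A,0)\le z$ implies $\langle G,AG\rangle\le4z^2\|A\|_{\rm op}$. It therefore forces a $\chi^2_R$ variable to be at most $C_zd$, for a constant $C_z$. By the Chernoff bound, for large $d$ its probability is at most
$$(eC_zd/R)^{R/2}=d^{-(1/8+o(1))d^2}.\qquad∎$$

### 3.3 Design C: items and a clock

We now show that the constant $15$ in Lemma 3 cannot be improved. The design has two groups of covariates. Items measure a latent variable $\xi$. The other group acts as a clock: the more of its members are selected, the more coordinates of $y$ and $\xi$ are projected out.

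**Lemma 5.** *For large $L$, let $N$ be the least even integer with $N\ge L^9e^L$. There are linearly independent vectors, consisting of $y$ and $2N$ covariates, such that as $L\to\infty$,*

$$
\tau\ge(1-o(1))\frac{L^2}{3}e^{-L},\qquad\|K\|\le(1+o(1))\sqrt{\frac{5L}3}\,e^{-L},
$$

$$
\|K\|_{\rm op}=O(L^{2/5}e^{-L}),\qquad\|y\|^2=O(L^{2/5}).
$$

*Proof. Step 1: a continuous model.* Define $g$ on $[0,\infty)$ by

$$
g(0)=L^{1/5},\qquad\dot g(r)=\frac2L\log\left(1+e^{(L-r)/2}\right).
$$

Then $-\dot g/2\le\ddot g\le0$ and $0\le\dot g(r)-(1-r/L)_+\le(2/L)e^{-|L-r|/2}$. For large $L$, it follows that

$$
g\le L,\qquad\dot g\le2,\qquad\int_0^Lg\ge\frac{L^2}3,\qquad\int_0^\infty\dot g^2\sim\frac L3 .
\tag{9}
$$

Put $\beta=\sqrt g$ and $Q(r)=e^{-r}(2g/\dot g-1)$. Then $Q(r)\to0$ as $r\to\infty$, and $-e^r\dot Q\ge g/\dot g-3>0$. In $L^2(\mathbb R)$, define

$$
\xi=\sqrt{-\dot Q},\qquad y=\beta\xi,\qquad\mu_r=(y-\beta(r)\xi)\mathbf 1_{(r,\infty)}\quad(r\ge0),
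$$

with all three functions zero on the negative half-line. Since $\dot\beta Q=(\beta-\dot\beta)e^{-r}$, integration by parts gives

$$
\langle\mu_r,\xi\rangle=\int_r^\infty\dot\beta\,Q=\beta(r)e^{-r}.
\tag{10}
$$

Consequently $\frac{d}{dr}\|\mu_r\|^2=-\dot g(r)e^{-r}$, and so $\|\mu_r\|^2\le\dot g(r)e^{-r}$. From $y=\mu_0+\beta(0)\xi$ and $\|\xi\|^2=Q(0)\le2L^{1/5}$, we get $\|y\|^2=O(L^{2/5})$.

Equation (10) is the normal equation, at $a=\beta(r)$, for the problem

$$
\min\left\{\|y-v-a\xi\|^2+e^{-r}a^2:\ a\in\mathbb R,\ \operatorname{supp}v\subseteq(-\infty,r]\right\}.
\tag{11}
$$

Its optimal residual is therefore $\mu_r$, and its value is
$$\sigma_*(r)=\|\mu_r\|^2+g(r)e^{-r}=\int_r^\infty g(s)e^{-s}\,ds.$$
In particular, $g(r)e^{-r}\le\sigma_*(r)\le Le^{-r}$.

For $r'=r+\delta\ge r$, equation (10) also gives
$$\langle\mu_r,\mu_{r'}\rangle=\|\mu_{r'}\|^2+\beta(r')\{\beta(r')-\beta(r)\}e^{-r'}.$$
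Here $2\beta(r')\{\beta(r')-\beta(r)\}=g(r')-g(r)+\{\beta(r')-\beta(r)\}^2$. By concavity of $g$,

$$
0\le e^{(r+r')/2}\langle\mu_r,\mu_{r'}\rangle\le\dot g(r)\,e^{-\delta/2}\left(1+\frac\delta2+L^{-1/5}\delta^2\right).
$$

The operator $K_*=\int_0^\infty e^r\mu_r\mu_r^\top dr$ has the same nonzero spectrum as this kernel. By (9), the identity $2\int_0^\infty\phi^2=5$ and Schur's test,

$$
\|K_*\|^2\le(1+o(1))\frac{5L}3,\qquad\|K_*\|_{\rm op}=O(1).
\tag{12}
$$

*Step 2: the covariates.* For $0<k<N$, put $r_k=L+\log(k/(N-k))$. Consider the $N/2$ intervals
$$(-\infty,r_1],\ (r_1,r_3],\ \dots,\ (r_{N-3},r_{N-1}].$$
Choose orthonormal functions $e_{2j-1},e_{2j}$ supported on the $j$th interval, whose span contains the restrictions of $y$ and $\xi$ to it. Let $\mathcal E_k=\operatorname{span}\{e_1,\dots,e_k\}$. For $2<k<N$, this space has two properties:

- Its members are supported in $(-\infty,r_k]$.
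- It contains the restrictions of $y$ and $\xi$ to $(-\infty,\tilde r]$, for some $\tilde r\ge r_{k-2}$.

The clock covariates are $\sum_{l=1}^N(\eta i)^{l-1}e_l$, for $i=1,\dots,N$. As $\eta\to0$, the span of any $k$ of them tends to $\mathcal E_k$, because their successive divided differences tend to $e_1,\dots,e_k$. The items are $\xi+\sqrt{Ne^{-L}}\,c_i$, in $L^2(\mathbb R)\oplus\mathcal C_N$.

The functions $y$ and $\xi$ are linearly independent on $(r_{N-1},\infty)$. Thus $y$, the items and $e_1,\dots,e_N$ are linearly independent. The design is therefore nonsingular, and each $w_S$ converges as $\eta\to0$. It suffices to prove the estimates in this limit.

Let $S$ contain $k_1$ clock covariates and $k_2$ items, and let $\mu_S$ be the $L^2$ component of $w_S$. It depends only on $(k_1,k_2)$. For $0<k_2<N$, it is the optimal residual in

$$
\|w_S\|^2=\min\left\{\|y-v-a\xi\|^2+e^{-r_{k_2}}a^2:\ a\in\mathbb R,\ v\in\mathcal E_{k_1}\right\}.
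\tag{13}
$$

By symmetry, $K$ is the direct sum of $\mathbb E_S[\mu_S\mu_S^\top]$ and a multiple of $\Pi_N$. The second summand has norm at most $\tau/\sqrt{N-1}$.

*Step 3: comparison.* Now write $r=L+\log(t/(1-t))$, so that $dt=e^{r-L}\psi(r-L)\,dr$. Put $\epsilon=L^{-4}$. Call $(t,S)$ good if $1\le r\le2L-1$ and
$$|k_j-Nt|\le\epsilon Nt(1-t)/8\qquad(j=1,2).$$

Given $t$ in this range, Chebyshev's inequality bounds the probability of failure by $128/[\epsilon^2Nt(1-t)]=O(1/L)$. Integrating the first expression over $t$, and adding the excluded values of $t$, shows that bad pairs have total probability $O(e^{-L})$. They contribute to $K$ a positive semidefinite term of trace $O(L^{2/5}e^{-L})$.

For a good pair, $r_{k_1-2}$, $r_{k_1}$ and $r_{k_2}$ all lie within $\epsilon$ of $r$. We claim that

$$
\sigma_*(r+\epsilon)+\|\mu_S-\mu_{r+\epsilon}\|^2\le\|w_S\|^2\le\sigma_*(r-\epsilon).
\tag{14}
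$$

For the right inequality, take $a=\beta(r-\epsilon)$ in (13), and let $v$ be the restriction of $y-a\xi$ to $(-\infty,\tilde r]$. For the left inequality, the minimizer of (13) is feasible in (11) at $r+\epsilon$, where the penalty is no larger. Pythagoras' theorem in (11) then gives the claim.

Integrating (14) and using (9), we find $\tau=O(L^2e^{-L})$ and

$$
\tau\ge(1-o(1))\,e^{-L}\int_1^Lg(r)\psi(r-L)\,dr\ge(1-o(1))\frac{L^2}{3}e^{-L}.
$$

In particular, the summand of $K$ on $\mathcal C_N$ has norm $o(e^{-L})$.

For good pairs, (14) gives $\|\mu_S-\mu_{r+\epsilon}\|^2=O(\epsilon Le^{-r})$, while both vectors have squared length $O(Le^{-r})$. Thus
$$\|\mu_S\mu_S^\top-\mu_{r+\epsilon}\mu_{r+\epsilon}^\top\|=O(e^{-r}/L),$$
and this error integrates to $O(e^{-L})$. Finally,
$$0\preceq\mathbb E\left[\mathbf 1_{\rm good}\,\mu_{r+\epsilon}\mu_{r+\epsilon}^\top\right]\preceq e^{-L}K_*.$$
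The matrix $K$ differs from this expectation by $O(L^{2/5}e^{-L})$ in norm, so (12) completes the proof. ∎

*Proof of the lower bounds in Theorem 2.* Suppose that a sequence of designs has $\|A\|\le(1+o(1))s$, $\|A\|_{\rm op}=o(s)$ and $s=o(\tau)$. We have $\operatorname{var}\langle G,AG\rangle=2\|A\|^2$ and $\operatorname{var}\|AG\|^2\le2\|A\|_{\rm op}^2\|A\|^2$. Hence

$$
T(A,0)\ge(1-o_P(1))\frac{\tau}{2s}.
\tag{15}
$$

For $\mathcal M_d^0$, use Lemma 5 with $L=\log d-10\log\log d$, so that $N=o(d)$. Take $x_1$ and the unused covariates orthogonal to everything else. This leaves $K$ unchanged, and $A$ has the same nonzero spectrum as $K$. With $s=\sqrt{5L/3}\,e^{-L}$, the bound (15) becomes $(1-o_P(1))\sqrt{L^3/60}$, and $L\sim\log d$.

For $\mathcal M_d$, use Lemma 5 with $L=\frac12\log d$. Adjoin Design A, with $m=d-1-2N\sim d$ items. By Lemmas 4 and 5,

$$
\tau\ge(1-o(1))\frac{L^2}{3\sqrt d},\qquad\|A\|\le(1+o(1))\frac{\sqrt{5L/3}}{d},\qquad\|A\|_{\rm op}=O\!\left(\frac{L^{2/5}}d\right).
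$$

The bound (15) becomes $(1-o_P(1))\sqrt{dL^3/60}$, and $dL^3/60=d\log^3d/480$.

In both cases, a critical value that is smaller by any fixed factor has limiting coverage tending to zero as $d\to\infty$. ∎

### 3.4 Summary and consequences for use

- At a fixed nonsingular $\Sigma$ with $v_1>0$, the interval has its nominal limiting coverage, by Lemma 2.
- Excluding the single value $v_1=0$ does not restore uniform coverage. Adding $1/n$ to the covariance of $Y$ and $X_1$ in any design above makes $v_1$ positive and leaves the limit law unchanged.
- A small variance inflation factor for $X_1$ does not guarantee coverage. That factor equals one throughout $\mathcal M_d^0$.
- No critical value independent of $d$ is valid for $I_n(z)$. One exists after the recentring in Corollary 1, although we do not claim that it is the normal quantile.

## 4 Application: a score entered together with its items

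Suppose that the covariates are exactly those of Design A, so that $m=d-1$, and that $Y$ is uncorrelated with them. By the proof of Lemma 4, the limiting $A$ has $d$ nonzero eigenvalues, all equal. Then $4T(A,0)^2$ has the $\chi^2_d$ law. The limiting coverage of the nominal 95% interval thus comes arbitrarily close to $\Pr(\chi_d^2\le4\cdot1.96^2)$:

| $d$ | 3 | 11 | 16 | 30 |
|---|---|---|---|---|
| Coverage | 0.998 | 0.83 | 0.50 | 0.01 |

This design gives no warning at $d=3$, but its coverage is below $0.85$ from $d=11$ onward. By contrast, when all variables are uncorrelated, $A$ has rank one and the limiting coverage is $0.9999$ for every $d$. This explains the overcoverage that Fryer et al. observed at zero correlation.

The items need not be strongly correlated with each other. Fix $c\in(0,1)$, and take $\theta^2=c/(1-c)+1/m$ and $\eta=1/m$. The items then have common correlation $c$. When $k/m$ stays away from $0$ and $1$, the component of (8) in $\mathcal C_m$ has squared length of order $1/m$, and the rest has squared length $O(m^{-2})$. By symmetry, $\|A\|/\tau\to0$ as $d\to\infty$. The limiting coverage therefore tends to zero for every fixed $z$.

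The test of $v_1=v_2$ proposed by Fryer et al. is also affected. Take $m=d-2$, and let $X_2$ be uncorrelated with everything. Apply the expansion in Lemma 2 to $v_1-v_2$. In the limit of Lemma 4, the null law of their statistic is that of

$$
\frac{\chi^2_{d-1}/(d-1)-G_0^2}{2\sqrt{\chi^2_{d-1}/(d-1)^2+G_0^2}},
$$

where $G_0$ is standard normal and independent of the $\chi^2_{d-1}$ variable. As $d\to\infty$, this tends to $(1-G_0^2)/(2|G_0|)$. The rejection probability of the nominal 5% test tends to approximately $0.19$.

## 5 Discussion

We have found, to leading order in $d$, the logarithm of the worst limiting coverage of the delta-method Shapley interval and its smallest valid critical value. The critical value has two sources. The residuals of the covariate can spread evenly over about $d$ directions, which contributes $\sqrt d$. The residuals of the response are constrained by the nesting of submodels, and they contribute $\log^{3/2}d$.

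The results let $n\to\infty$ before $d\to\infty$. The constants in Theorem 2 are not approximations for small $d$, and Design C is highly collinear. The counterexamples hold for normal data, and hence for any larger model, including the pseudo-elliptical one. The guarantees are proved for elliptical laws and for compact sets of nonsingular covariance matrices. We do not know whether matrices that approach singularity as $n$ grows require a still larger critical value.

## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41, 802–837.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22, 38–59.

Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Fryer, D. V., Strümke, I. and Nguyen, H. (2020). Shapley value confidence intervals for attributing variance explained. arXiv:2001.09593.

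Gaffke, N., Steyer, R. and von Davier, A. A. (1999). On the asymptotic null-distribution of the Wald statistic at singular parameter points. *Statistics & Decisions*, 17, 339–358.

Gnasso, A. (2026). Semiparametric inference for conditional Shapley feature importance. arXiv:2609.10313.

Lindeman, R. H., Merenda, P. F. and Gold, R. Z. (1980). *Introduction to Bivariate and Multivariate Analysis*. Scott, Foresman.

Lipovetsky, S. and Conklin, M. (2001). Analysis of regression in game theory approach. *Applied Stochastic Models in Business and Industry*, 17, 319–330.

Morzywolek, P., Gilbert, P. B. and Luedtke, A. (2025). Inference on variable importance for treatment effect heterogeneity: Shapley values and beyond. arXiv:2510.18843.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18, 64–79.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 626–633.

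Verdinelli, I. and Wasserman, L. (2023). Feature importance: a closer look at Shapley values and LOCO. arXiv:2303.05981.

Williamson, B. D. and Feng, J. (2020). Efficient nonparametric statistical inference on population feature importance using Shapley values. arXiv:2006.09481.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 100–113.
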